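\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\id}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cc}{\mathcal{C}}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\title{A Short Proof of the Secrecy Capacity Formula\\ for the Gaussian MIMO Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Gaussian MIMO wiretap channel with fixed, known channel matrices
and an average power constraint, the secrecy capacity is the largest
difference between the mutual informations that a Gaussian input delivers
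to the legitimate receiver and to the eavesdropper. This theorem is due to
Oggier and Hassibi and to Khisti and Wornell. We give a short proof, valid
for any numbers of antennas and for channel matrices of any rank. The
converse adds fictitious antennas to both receivers so as to make them
equivalent. One conditional independence then shows that the resulting
bound is the secrecy rate of a Gaussian input. No optimization problem is
solved, and only textbook information theory and linear algebra are used.
\end{abstract}

\section{Introduction}

A radio signal reaches every antenna in range, whether or not it was meant
to. Wyner's wiretap channel \cite{Wyner} asks how fast one can communicate
over such a medium while keeping the message from an unintended listener.
For Gaussian channels with several antennas the answer is a simple
formula, whose converse is usually regarded as difficult because neither
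receiver need be a degraded version of the other. The purpose of this
paper is to give an elementary proof.

\subsection{Information theoretic secrecy}

A $(2^{NR_s},N)$ code maps a message $W$, uniform on a set of size
$\lceil 2^{NR_s}\rceil$, to an input $X^N=(X_1,\ldots,X_N)$. The encoder
may be randomized. The legitimate receiver (Bob) observes $Y^N$ and decodes
$W$ with error probability $P_e$. The eavesdropper (Eve) observes $Z^N$.
Logarithms are in base $2$, and $h$ denotes entropy or differential
entropy, as appropriate. We use the notion of secrecy of \cite{OH}, now
usually called weak secrecy.

\begin{definition}\label{def:rate}
The {\em equivocation rate} of a code is $R_e=\frac1N h(W|Z^N)$. A secrecy
rate $R_s$ is {\em achievable} if, for every $\epsilon>0$ and all large
$N$, some $(2^{NR_s},N)$ code that meets the input constraint has
\[
P_e\leq\epsilon,\qquad R_e\geq R_s-\epsilon .
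\]
The {\em secrecy capacity} $C_s$ is the supremum of the achievable secrecy
rates.
\end{definition}

\subsection{Previous work}

Wyner \cite{Wyner} found the secrecy capacity of degraded discrete
channels, Csisz\'ar and K\"orner \cite{CK} that of general discrete
channels, and Leung-Yan-Cheong and Hellman \cite{LH} that of the scalar
Gaussian channel. With several antennas, the achievability of the Gaussian
rates appears in Li, Trappe and Yates \cite{LTY}. The converse has been
proved in several ways.

Oggier and Hassibi \cite{OH} and, independently, Khisti and Wornell
\cite{KW} reveal Eve's output to Bob and minimize the resulting bound over
the correlation between the two noises. They establish a saddle point and
use its optimality conditions to show that the bound is achievable. In
\cite{OH} this involves solving an algebraic Riccati equation.

Liu and Shamai \cite{LS} gave a shorter proof by channel enhancement, a
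technique of Weingarten, Steinberg and Shamai \cite{WSS}. From the
Karush--Kuhn--Tucker multipliers of an optimal covariance they build a
better channel for Bob, of which Eve's is a degraded version. They then
apply a capacity theorem for degraded channels and check that the
enhancement has not raised the rate. Their proof treats square invertible
channel matrices, and reaches the others by approximation.

Closest to the present paper is the proof of Bustin, Liu, Poor and Shamai
\cite{BLPS}, extended to general channel matrices in \cite{LLPS}. Under a
covariance constraint, they write down the enhanced channel and the
optimal covariance by means of a generalized eigenvalue decomposition.
They obtain the upper bound from the vector form of the relation between
mutual information and minimum mean-square error (I--MMSE), and match it
by evaluating the rate of that covariance. Khina, Kochman and Khisti
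\cite{KKK} rederived this closed form by matrix analysis, taking the
capacity theorem as given. Finally, Goldfeld and Permuter \cite{GP} treat
a more general broadcast problem by the method of Geng and Nair
\cite{GN}, which proves Gaussian optimality by factorizing concave
envelopes.

We keep two ideas from these works: the comparison with a receiver that
dominates both Bob and Eve \cite{LS}, and the eigenvalue decomposition of
\cite{BLPS}, which reappears in other coordinates in
Lemma~\ref{lem:split}. The entropy estimate (\ref{eq:maxent}) is also
standard; see Thomas \cite{Thomas}.

Our contribution concerns the step that carries the difficulty in
\cite{OH,KW,LS,BLPS}, namely showing that the upper bound is achievable.
We describe the dominating receiver in two ways, as Bob with extra
antennas and as Eve with extra antennas. We arrange that, for a Gaussian
input, the two extra signals are independent given Eve's output. The
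matching is then an application of the chain rule
(Proposition~\ref{prop:match}), and the covariance that achieves the bound
appears as a conditional covariance, which never has to be computed. We
are not aware of an earlier use of this argument. It applies directly to a
given code, so the proof needs no saddle point, optimality condition,
I--MMSE relation, earlier wiretap capacity theorem, or approximation of the
channel.

\subsection{The MIMO wiretap channel}

The transmitter, Bob and Eve have $n$, $n_M$ and $n_E$ antennas. One use
of the channel is
\[
Y=H_MX+V_M,\qquad Z=H_EX+V_E ,
\]
under the following assumptions.
\begin{itemize}
\item
$H_M$ and $H_E$ are fixed complex matrices of sizes $n_M\times n$ and
$n_E\times n$, known to all parties. Their ranks are arbitrary.
\item
The noises are {\em white}: they have the circularly symmetric complex
Gaussian law $\CN(0,\id)$, and are independent of each other, across
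channel uses, and of the message and input.
\item
Codes satisfy $\frac1N\sum_{t=1}^N\E\|X_t\|^2\leq P$, where $P>0$.
Requiring equality gives the same capacity, since spare energy can be
spent in one more channel use on a symbol independent of everything else.
\end{itemize}
For $K\succeq\zero$, set
\[
f(K)=\log\det(\id+H_MKH_M^*)-\log\det(\id+H_EKH_E^*).
\]

\begin{theor}[\cite{OH,KW}]\label{th:main}
Under these assumptions,
\[
C_s=\max_{K\succeq\zero,\ \Tr K\leq P}f(K).
\]
If $H_E^*H_E\succ H_M^*H_M$, then $C_s=0$. In every other case the maximum
is attained with $\Tr K=P$.
\end{theor}

In \cite{OH} both matrices are assumed to have full column rank, and the
maximum is written over $\Tr K=P$. When $H_E^*H_E\succ H_M^*H_M$ that
maximum is negative and has to be read as $0$, the value which \cite{OH}
also obtains for this case. Theorem~\ref{th:main} thus contains their
result.

Besides the chain rule, data processing, Fano's inequality and the usual
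rules for conditioning jointly Gaussian vectors, we use three textbook
facts \cite{CT,Gallager,Telatar}. Here $V$ is white noise and $H$ is any
matrix.
\begin{itemize}
\item[(F1)]
Among complex random vectors $T$ with a given $\E[TT^*]\succ\zero$, the
centered circularly symmetric Gaussian has the largest entropy.
\item[(F2)]
If $X\sim\CN(\mu,K)$, then $I(X;HX+V)=\log\det(\id+HKH^*)$.
\item[(F3)]
On the channel $X\mapsto HX+V$, a random codebook with independent
$\CN(0,K)$ symbols and a fixed rate below $\log\det(\id+HKH^*)$ has
expected error probability tending to $0$ as $N\to\infty$.
\end{itemize}
Section~\ref{sec:ach} proves the achievability and Section~\ref{sec:conv}
the converse. Two routine lemmas are proved in the Appendix.

\section{On the Achievability}\label{sec:ach}

This direction is the classical binning argument \cite{Wyner,CK}, included
for completeness.

\begin{prop}\label{prop:ach}
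$C_s\geq f(K)$ for every $K\succeq\zero$ with $\Tr K\leq P$.
\end{prop}

\begin{proof}
Since $C_s\geq0$ and $f$ is continuous, it suffices to achieve every rate
$0<R_s<f(K)$ when $\Tr K<P$. Write $f(K)=I_M-I_E$ for the two terms in the
definition of $f$. Fix $\epsilon>0$ and put $R'=\max(I_E-\epsilon/4,0)$.
Draw a codebook $\Cc$ of $\lceil2^{NR_s}\rceil\cdot\lceil2^{NR'}\rceil$
words $x^N(w,\ell)$ with independent $\CN(0,K)$ symbols. The encoder sends
$x^N(W,L)$, where $L$ is uniform and independent of $(W,\Cc)$.

As $R_s+R'<I_M$, (F3) shows that Bob decodes $(W,L)$ with vanishing
expected error probability. Likewise $L$ can be decoded from $(W,Z^N)$,
because either $R'<I_E$ or $L$ is constant. Fano's inequality gives
$I(L;Z^N|W,\Cc)\geq NR'-o(N)$. Also
$I(W,L;Z^N|\Cc)\leq I(X^N;Z^N)=NI_E$, by data processing and (F2). Hence,
for large $N$,
\[
I(W;Z^N|\Cc)=I(W,L;Z^N|\Cc)-I(L;Z^N|W,\Cc)\leq N\epsilon/2 .
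\]
By Markov's inequality, with probability at least $1/2$ the codebook has
$I(W;Z^N)\leq N\epsilon$, and so $R_e\geq R_s-\epsilon$. With probability
tending to $1$ it has $P_e\leq\epsilon$ and, by the law of large numbers,
average power at most $P$. Some codebook therefore has all three
properties.
\end{proof}

\section{Proof of the Converse}\label{sec:conv}

The converse follows from an inequality that holds at every block length.

\begin{theor}\label{th:conv}
Consider any code of length $N$ and finite power, and let
$S=\frac1N\sum_{t=1}^N\E[X_tX_t^*]$. There is a matrix $K$ with
$\zero\preceq K\preceq S$ such that
\begin{equation}\label{eq:conv}
I(W;Y^N)-I(W;Z^N)\leq Nf(K)
\end{equation}
and
\begin{equation}\label{eq:range}
\|H_Mv\|\geq\|H_Ev\|\quad\text{for all $v$ in the range of $K$.}
\end{equation}
\end{theor}

Let us first deduce Theorem~\ref{th:main}. For a code as in
Definition~\ref{def:rate} we have $\Tr K\leq\Tr S\leq P$, and by Fano's
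inequality
\begin{align*}
N(R_s-\epsilon)\leq h(W|Z^N)&=I(W;Y^N)-I(W;Z^N)+h(W|Y^N)\\
&\leq Nf(K)+1+\epsilon(NR_s+1).
\end{align*}
Bound $f(K)$ by its maximum over $\Tr K\leq P$, divide by $N$, and let
$N\to\infty$ and then $\epsilon\to0$. With Proposition~\ref{prop:ach},
this proves the formula for $C_s$. Property (\ref{eq:range}) is needed
only for the last two sentences of Theorem~\ref{th:main}. If
$H_E^*H_E\succ H_M^*H_M$, it forces $K=\zero$, so $C_s=0$. Otherwise
Lemma~\ref{lem:power} in the Appendix lets us bound $f(K)$ above by the
maximum over $\Tr K=P$, which must then equal $C_s$ as well.

We prove Theorem~\ref{th:conv} in three steps. In
subsection~\ref{sec:step1} we give Bob and Eve extra outputs $Y'$ and $Z'$
that make them equivalent. In subsection~\ref{sec:step2} we bound Bob's
advantage by the information that $Z'$ adds to $Z$ for a Gaussian input.
In subsection~\ref{sec:step3} we show that this information equals $f(K)$.

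We may assume $S\succ\zero$. Indeed, the case $S=\zero$ is trivial, and in
general every $X_t$ lies almost surely in the range of $S$. If the columns
of $Q$ are an orthonormal basis of this range, apply the result to the
inputs $Q^*X_t$ and the matrices $H_MQ$, $H_EQ$, and replace the matrix
$K$ so obtained by $QKQ^*$.

\subsection{Making the two receivers equivalent}\label{sec:step1}

From now on, letters with a time index or a superscript $N$ refer to the
code. Letters without one refer to a single use of the channel with the
Gaussian input $X\sim\CN(0,S)$. Eve's uncertainty about this input is
\[
\Sigma=\Cov(X|Z)=(S^{-1}+H_E^*H_E)^{-1}\succ\zero .
\]

\begin{lemma}\label{lem:split}
There are $n\times n$ matrices $G_M$ and $G_E$ such that
\begin{align}
H_M^*H_M+G_M^*G_M&=H_E^*H_E+G_E^*G_E,\label{eq:gram}\\
G_E\Sigma G_M^*&=\zero.\label{eq:orth}
\end{align}
\end{lemma}

\begin{proof}
Separate the positive and negative eigenvalues to write
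\[
\Sigma^{1/2}(H_M^*H_M-H_E^*H_E)\Sigma^{1/2}=D_+-D_-,
\]
with $D_\pm\succeq\zero$ having orthogonal ranges. Take
$G_E=D_+^{1/2}\Sigma^{-1/2}$ and $G_M=D_-^{1/2}\Sigma^{-1/2}$. Then
$G_E^*G_E-G_M^*G_M=H_M^*H_M-H_E^*H_E$, and
$G_E\Sigma G_M^*=D_+^{1/2}D_-^{1/2}=\zero$.
\end{proof}

Using new white noises, add to the channel the outputs
\[
Y'=G_MX+V_M',\qquad Z'=G_EX+V_E',
\]
and define $Y_t'$ and $Z_t'$ from $X_t$ in the same way. The information
carried by a channel $X\mapsto HX+V$ depends on $H$ only through $H^*H$
(Lemma~\ref{lem:gram} in the Appendix). By (\ref{eq:gram}), the pairs
$(Y,Y')$ and $(Z,Z')$ are therefore equally informative, whatever the
input.

\subsection{Bound by a Gaussian input}\label{sec:step2}

\begin{prop}\label{prop:bound}
$I(W;Y^N)-I(W;Z^N)\leq N\,I(X;Z'|Z)$.
\end{prop}

\begin{proof}
By (\ref{eq:gram}) and Lemma~\ref{lem:gram},
\[
I(W;Y^N)\leq I(W;Y^N,Y'^N)=I(W;Z^N,Z'^N).
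\]
Subtracting $I(W;Z^N)$ and using data processing, we get
\begin{align*}
I(W;Y^N)-I(W;Z^N)&\leq I(W;Z'^N|Z^N)\leq I(X^N;Z'^N|Z^N)\\
&=h(Z'^N|Z^N)-Nh(V_E').
\end{align*}
Let $F$ be the matrix with $\E[Z'|Z]=FZ$, so that $Z'-FZ$ is independent
of $Z$. Let $J$ be an independent uniform index in $\{1,\ldots,N\}$. Since
$\E[X_JX_J^*]=S$, the vectors $Z_J'-FZ_J$ and $Z'-FZ$ have the same second
moment matrix. Dropping conditioning twice and then applying (F1),
\begin{equation}\label{eq:maxent}
\begin{split}
h(Z'^N|Z^N)&\leq\sum_{t=1}^N h(Z_t'-FZ_t)\leq Nh(Z_J'-FZ_J)\\
&\leq Nh(Z'-FZ)=Nh(Z'|Z).
\end{split}
\end{equation}
These entropies are finite, as the chain is bounded below by $Nh(V_E')$.
Finally, $h(Z'|Z)-h(V_E')=I(X;Z'|Z)$.
\end{proof}

\subsection{The bound matches the achievability}\label{sec:step3}

Let $U=G_MX$ be the noiseless signal at Bob's extra antennas, and set
\[
K=\Cov(X|U).
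\]
Given $U$, the input $X$ is Gaussian with covariance $K$. This matrix does
not depend on the value of $U$, and $\zero\preceq K\preceq S$.

\begin{prop}\label{prop:match}
$I(X;Z'|Z)=f(K)$, and $K$ satisfies (\ref{eq:range}).
\end{prop}

\begin{proof}
Given $Z$, the vectors $Z'$ and $U$ are jointly Gaussian and circularly
symmetric about their means. Their cross-covariance is $G_E\Sigma G_M^*$,
which vanishes by (\ref{eq:orth}). Thus $I(U;Z'|Z)=0$. As $U$ is a
function of $X$, the chain rule gives
\begin{align*}
I(X;Z'|Z)&=I(X;Z'|Z,U)\\
&=I(X;Z,Z'|U)-I(X;Z|U)\\
&=I(X;Y,Y'|U)-I(X;Z|U)&&\text{by (\ref{eq:gram}) and Lemma~\ref{lem:gram}}\\
&=I(X;Y|U)-I(X;Z|U)&&\text{since $Y'=U+V_M'$}\\
&=f(K)&&\text{by (F2).}
\end{align*}
Here Lemma~\ref{lem:gram} is applied conditionally on $U$, with $N=1$ and
$W=X$.

Moreover $G_MKG_M^*=\Cov(U|U)=\zero$. So $G_Mv=0$ for $v$ in the range of
$K$, and (\ref{eq:gram}) gives $\|H_Mv\|^2=\|H_Ev\|^2+\|G_Ev\|^2$.
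\end{proof}

Propositions~\ref{prop:bound} and~\ref{prop:match} prove
Theorem~\ref{th:conv}, and with it Theorem~\ref{th:main}.

\section{Conclusion}

The converse for the Gaussian MIMO wiretap channel rests on two
identities. Equation (\ref{eq:gram}) makes the augmented receivers
equivalent, which gives an upper bound. Equation (\ref{eq:orth}) says that
revealing $U$ does not change this bound, and once $U$ is revealed the
bound is the secrecy rate of a Gaussian input.

Since $K\preceq S$, Theorem~\ref{th:conv} also gives the converse of
\cite{LS} under a covariance constraint. For $S\succ\zero$ the bound
equals
\[
I(X;Z'|Z)=\log\det(\id+G_E\Sigma G_E^*)=\log\det(\id+D_+)
=\sum_{\phi_i>1}\log\phi_i ,
\]
where the $\phi_i$ are the generalized eigenvalues of the pair
$(S^{-1}+H_M^*H_M,\ S^{-1}+H_E^*H_E)$. This is the closed form of
\cite{BLPS,LLPS}, although the proof does not need it.

\section*{Appendix}

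\begin{lemma}\label{lem:gram}
Let $(W,X^N)$ have any joint law, and let $T_t=HX_t+V_t$, with white noise
independent of $(W,X^N)$. Then $I(W;T^N)$ depends on $H$ only through
$H^*H$.
\end{lemma}

\begin{proof}
Suppose $H_1^*H_1=H_2^*H_2$. Appending zero rows adds only independent
noise outputs, so we may assume that $H_1$ and $H_2$ have the same size.
Since $\|H_1x\|=\|H_2x\|$ for all $x$, the map $H_1x\mapsto H_2x$ is a
well-defined isometry, and it extends to a unitary matrix $\Theta$. Now
$\Theta(H_1X_t+V_t)=H_2X_t+\Theta V_t$, where $\Theta$ is invertible and
$\Theta V_t$ is again white.
\end{proof}

\begin{lemma}\label{lem:power}
Assume that $H_E^*H_E-H_M^*H_M$ is not positive definite. If
$K\succeq\zero$ satisfies (\ref{eq:range}) and $\Tr K\leq P$, then
$f(K)\leq f(\tilde K)$ for some $\tilde K\succeq\zero$ with
$\Tr\tilde K=P$.
\end{lemma}

\begin{proof}
If $K=\zero$, take $\tilde K=Pvv^*$, where $v$ is a unit vector with
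$\|H_Mv\|\geq\|H_Ev\|$. Otherwise, (\ref{eq:range}) says that
$K^{1/2}H_M^*H_MK^{1/2}\succeq K^{1/2}H_E^*H_EK^{1/2}$. The eigenvalues
$a_i$ and $b_i$ of these two matrices, in decreasing order, therefore
satisfy $a_i\geq b_i\geq0$. Hence
\[
f(sK)=\sum_{i=1}^n\log\frac{1+sa_i}{1+sb_i}
\]
is nondecreasing in $s\geq0$, and we take $\tilde K=PK/\Tr K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLPS}
R. Bustin, R. Liu, H. V. Poor and S. Shamai (Shitz), ``An MMSE Approach to
the Secrecy Capacity of the MIMO Gaussian Wiretap Channel'', {\em EURASIP
J. Wireless Communications and Networking}, Article 370970, 2009.

\bibitem{CT}
T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd
ed., Wiley, 2006.

\bibitem{CK}
I. Csisz\'ar and J. K\"orner, ``Broadcast Channels with Confidential
Messages'', {\em IEEE Trans. Information Theory}, vol. 24, 1978.

\bibitem{Gallager}
R. G. Gallager, {\em Information Theory and Reliable Communication},
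Wiley, 1968.

\bibitem{GN}
Y. Geng and C. Nair, ``The Capacity Region of the Two-Receiver Vector
Gaussian Broadcast Channel with Private and Common Messages'',
arXiv:1202.0097.

\bibitem{GP}
Z. Goldfeld and H. H. Permuter, ``MIMO Gaussian Broadcast Channels with
Common, Private and Confidential Messages'', arXiv:1608.06057.

\bibitem{KKK}
A. Khina, Y. Kochman and A. Khisti, ``The MIMO Wiretap Channel
Decomposed'', arXiv:1509.01822.

\bibitem{KW}
A. Khisti and G. W. Wornell, ``Secure Transmission with Multiple
Antennas---Part II: The MIMOME Wiretap Channel'', {\em IEEE Trans.
Information Theory}, vol. 56, 2010. Conference version: arXiv:0710.1325.

\bibitem{LH}
S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian Wire-Tap
Channel'', {\em IEEE Trans. Information Theory}, vol. 24, 1978.

\bibitem{LTY}
Z. Li, W. Trappe and R. Yates, ``Secret Communication via Multi-Antenna
Transmission'', {\em Proc. Conference on Information Sciences and
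Systems}, 2007.

\bibitem{LLPS}
R. Liu, T. Liu, H. V. Poor and S. Shamai (Shitz), ``Multiple-Input
Multiple-Output Gaussian Broadcast Channels with Confidential Messages'',
arXiv:0903.3786.

\bibitem{LS}
T. Liu and S. Shamai (Shitz), ``A Note on the Secrecy Capacity of the
Multi-antenna Wiretap Channel'', arXiv:0710.4105.

\bibitem{OH}
F. Oggier and B. Hassibi, ``The Secrecy Capacity of the MIMO Wiretap
Channel'', arXiv:0710.1920.

\bibitem{Telatar}
\.I. E. Telatar, ``Capacity of Multi-antenna Gaussian Channels'', {\em
European Trans. Telecommunications}, vol. 10, 1999.

\bibitem{Thomas}
J. A. Thomas, ``Feedback Can at Most Double Gaussian Multiple Access
Channel Capacity'', {\em IEEE Trans. Information Theory}, vol. 33, 1987.

\bibitem{WSS}
H. Weingarten, Y. Steinberg and S. Shamai (Shitz), ``The Capacity Region
of the Gaussian Multiple-Input Multiple-Output Broadcast Channel'', {\em
IEEE Trans. Information Theory}, vol. 52, 2006.

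\bibitem{Wyner}
A. D. Wyner, ``The Wire-Tap Channel'', {\em Bell System Technical
Journal}, vol. 54, 1975.

\end{thebibliography}
\end{document}
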